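# Sequential multiple testing within a constant of the optimal expected sample size, at all error levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential testing of $K$ pairs of simple hypotheses from independent streams, with familywise error levels $\alpha\le\beta$ and possible prior information on the number of signals. For i.i.d. observations we construct a procedure whose expected sample size exceeds the optimal one by at most $20(1+\log K)/h$, where $h$ is the smallest Bhattacharyya distance between paired hypotheses, truncated at one. This holds under every signal configuration, for all $\alpha$ and $\beta$, and without moment conditions. For the gap and gap-intersection rules of Song and Fellouris, the excess has exact order $\rho=\beta|\log\alpha|$, up to an additive constant. Hence they are second-order optimal if and only if $\rho$ stays bounded. The upper bound extends to a large class of dependent, non-stationary data, over which the best attainable excess has order $\log\rho$.

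## 1. Introduction

In multiple testing, $K$ pairs of hypotheses are decided together. If the data arrive over time and the statistician chooses when to stop, then the probability of some false positive and the probability of some false negative can both be held below given levels $\alpha$ and $\beta$. Procedures with this property were constructed by De and Baron (2012) and by Bartroff and Song (2014).

Song and Fellouris (2017), cited below as [SF], determined to first order how many observations this guarantee requires. They proposed the *gap rule* for a known number of signals, and the *gap-intersection rule* for a number of signals known to lie in an interval. For i.i.d. observations, they proved that the ratio of the expected sample size to the optimal one tends to 1 under every configuration, as $\alpha,\beta\to0$ at arbitrary rates. They conjectured that these rules are also optimal to second order, and that first-order optimality persists for non-i.i.d. data.

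The first-order theory has since been extended to other error metrics (Song and Fellouris, 2019; He and Bartroff, 2021) and to several hypotheses per stream (Xing, 2026). It has also been extended to dependent data whose log-likelihood ratios obey a strong law, with complete convergence (Song and Fellouris, 2019).

The work closest to ours is that of Liu and Song (2026). For several procedures and error metrics, they showed that the *excess* over the optimal expected sample size stays bounded. They assume i.i.d. observations whose log-likelihood ratios have finite variance, and their bound is proportional to the number of configurations. Their method transfers the Bayesian theory of Lorden (1967, 1977) through a single cost parameter and a loss that does not depend on the levels. For familywise control it is therefore suited to levels of the same order.

Here we allow arbitrary levels and dependent data. Take $\alpha\le\beta$, which is no loss of generality, and put $\rho=\beta|\log\alpha|$. Our only assumption is a conditional Hellinger condition with constants $\kappa$ and $h$. With $\omega=(1+\log(\kappa K))/h$, we prove the following non-asymptotic bounds under every configuration.

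| Data | Procedure | Excess at most |
|---|---|---|
| i.i.d. ($\kappa=1$) | calibrated rule (Theorem 5.4) | $20\,\omega$ |
| dependent | gap or gap-intersection rule (Theorem 4.2) | $6\omega+\rho/h$ |
| dependent | a non-explicit rule (Theorem 4.3) | $10\,\omega+2(\log^+\rho)/h$ |

The first line is the main result. It replaces the limit in the optimality theorem of [SF] by an explicit additive bound, valid at all levels. None of the orders $\omega$, $\rho$ and $\log\rho$ can be improved. In particular, the second-order conjecture of [SF] is false at arbitrary rates, so a new procedure is needed. On the other hand, when $\rho$ is bounded their rules are second-order optimal even for dependent data.

The calibrated rule sometimes abandons the test early. Polyanskiy, Poor and Verdú (2011) used this device to gain a factor of one minus the error probability in variable-length coding. The new difficulty is that one rule must spend the whole type II budget early under every configuration with signals, and still stop quickly when there are none. Our other tools are classical: Wald's change of measure, Hellinger bounds on stopping times, and the correlation inequality of Harris (1960).

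Section 2 formulates the problem and Section 3 presents the procedures. Sections 4 and 5 treat dependent and i.i.d. data, respectively. Section 6 shows that the bounds are sharp, and Section 7 concludes. Two auxiliary lemmas are given in the Appendix.

## 2. Problem formulation

There are $K\ge1$ independent streams $X^k=\{X^k_n:n\ge1\}$, $k\in[K]=\{1,\dots,K\}$. Stream $k$ has law $\mathsf P_0^k$ (noise) or $\mathsf P_1^k$ (signal). We write $\mathsf P_A$ and $\mathsf E_A$ for the joint law and expectation when $A$ is the set of signals. This set is known to belong to a class $\mathcal P$, which is one of
$$\mathcal P_m=\{A:|A|=m\},\quad 1\le m\le K-1,\qquad\qquad \mathcal P_{\ell,u}=\{A:\ell\le|A|\le u\},\quad 0\le \ell<u\le K.$$

Let $\mathcal F_n$ be generated by the data up to time $n$ and by an independent source of randomization. A *test* $(T,D)$ consists of a stopping time $T\ge1$, almost surely finite under each $\mathsf P_A$ with $A\in\mathcal P$, and an $\mathcal F_T$-measurable set $D\subset[K]$ of declared signals. As in [SF], for $\alpha,\beta\in(0,1)$ let
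$$\Delta_{\alpha,\beta}=\{(T,D):\ \mathsf P_A(D\setminus A\ne\emptyset)\le\alpha,\ \ \mathsf P_A(A\setminus D\ne\emptyset)\le\beta\ \text{ for all }A\in\mathcal P\}.$$
We set
$$L_A=\inf_{(T,D)\in\Delta_{\alpha,\beta}}\mathsf E_A[T].$$
The *excess* of a test under $A$ is $\mathsf E_A[T]-L_A$. A family of tests is *second-order optimal* if its excess stays bounded under every $A\in\mathcal P$.

Exchanging signal and noise in all streams exchanges $\alpha$ and $\beta$, and maps $\mathcal P$ to a class of the same form. We therefore assume throughout that $\alpha\le\beta$, and write $\rho=\beta|\log\alpha|$. Constants implied by $O(\cdot)$ never depend on $\alpha$ or $\beta$.

### 2.1. Assumptions and notations

The laws $\mathsf P_0^k$ and $\mathsf P_1^k$ are assumed equivalent on $\mathcal F^k_n=\sigma(X^k_1,\dots,X^k_n)$ for every $n$. The log-likelihood ratio of $\mathsf P_1^k$ to $\mathsf P_0^k$ on $\mathcal F_n^k$ is $\lambda^k(n)$, with $\lambda^k(0)=0$, and $\lambda=(\lambda^1,\dots,\lambda^K)$. We also assume that there are $h\in(0,1]$ and $\kappa\ge1$ such that
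$$\mathsf E_1^k\big[e^{-(\lambda^k(n+t)-\lambda^k(n))/2}\,\big|\,\mathcal F^k_n\big]\le\kappa e^{-ht}\quad\text{a.s., for all }k\text{ and all integers }n,t\ge0. \tag{H}$$
The left side is the Hellinger affinity between the two conditional laws of the next $t$ observations. It is at most 1, and it equals $\mathsf E_0^k[e^{(\lambda^k(n+t)-\lambda^k(n))/2}\mid\mathcal F_n^k]$. We set
$$\omega=\frac{1+\log(\kappa K)}{h}.$$

Condition (H) holds in the following cases.

1. *I.i.d. observations* with distinct densities $f_0^k,f_1^k$. Here we take $\kappa=1$ and $h=1\wedge\min_k\big(-\log\int (f_0^kf_1^k)^{1/2}\big)$. The Kullback–Leibler numbers may be infinite.

2. *Uniformly distinguishable blocks.* Suppose that the two conditional laws of the next $r$ observations are always at total variation distance at least $\eta>0$. Their affinity is then at most $(1-\eta^2)^{1/2}$, so (H) holds with $\kappa=\sqrt e$ and $h=\eta^2/(2r)$. This covers hidden Markov models with finite, irreducible, aperiodic hidden chains and distinct stationary observation laws. Indeed, the empirical frequency of a suitable cylinder event separates the hypotheses, uniformly over the finitely many starting states.

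3. *Gaussian autoregressions* $X_n=\phi_iX_{n-1}+\epsilon_n$, with standard normal innovations and any real $\phi_0\neq\phi_1$. A Gaussian integral bounds the two-step affinity by $(1+(\phi_1-\phi_0)^2/4)^{-1/2}$. Unit-root and explosive models are included, although $\lambda^k(n)/n$ has no finite limit there.

Given $A$, put $S^k=\lambda^k$ for $k\in A$ and $S^k=-\lambda^k$ for $k\notin A$. The log-likelihood ratio of $\mathsf P_A$ to $\mathsf P_C$ is $\lambda^{A,C}=\sum_{k\in A\triangle C}S^k$. By (H) and the independence of the streams, for $C\ne A$ and every finite stopping time $\sigma\ge0$,
$$\mathsf E_A\big[e^{-\lambda^{A,C}(\sigma+t)/2}\,\big|\,\mathcal F_\sigma\big]\le\kappa e^{-ht}\,e^{-\lambda^{A,C}(\sigma)/2}. \tag{2.1}$$

We will also use the last time at which some statistic has the wrong sign, and the largest excursion in the wrong direction:
$$N=\sup\{n\ge0:\min_kS^k(n)\le0\},\qquad Y=\max_k\sup_{n\ge0}\,(-S^k(n)).$$
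Under $\mathsf P_A$, the process $e^{-S^k}$ is a martingale and $e^{-S^k/2}$ is a supermartingale. Ville's maximal inequality gives
$$\mathsf P_A(N\ge n)\le\kappa Ke^{-hn},\qquad \mathsf P_A(Y\ge y)\le Ke^{-y},\qquad \mathsf E_A[Y]\le1+\log K. \tag{2.2}$$
Moreover $e^{-S^k(n)/2}\to0$ almost surely, so $S^k(n)\to\infty$.

Finally, let $\hat A(n)\in\mathcal P$ consist of the $p$ streams with the largest $\lambda^k(n)$, ties being broken by any fixed, possibly random, rule. Here $p=m$ for $\mathcal P_m$. For $\mathcal P_{\ell,u}$, $p$ is the point of $[\ell,u]$ nearest to the number of positive statistics. Since $\hat A(n)=A$ for $n>N$,
$$\mathsf P_A(\hat A(n)\ne A)\le\kappa Ke^{-hn}. \tag{2.3}$$

## 3. Proposed sequential multiple testing procedures

### 3.1. The gap and gap-intersection rules

We first write the rules of [SF] in a common form. Their thresholds are $c_G=|\log\alpha|+\log(m(K-m))$ for $\mathcal P_m$, and
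$$a=|\log\beta|+\log K,\quad b=|\log\alpha|+\log K,\quad c=|\log\alpha|+\log((K-\ell)K),\quad d=|\log\beta|+\log(uK)$$
for $\mathcal P_{\ell,u}$. For $s\ge0$ and $A\in\mathcal P$, let $R_A^s$ be the set of $x\in\mathbb R^K$ such that, for all $k\in A$ and all $j\notin A$,
$$\begin{array}{ll}
x_k-x_j\ge c_G+s & \text{if }\mathcal P=\mathcal P_m,\\
-x_j\ge a+s,\quad x_k-x_j\ge c+s & \text{if }\mathcal P=\mathcal P_{\ell,u},\ |A|=\ell,\\
-x_j\ge a+s,\quad x_k\ge b+s & \text{if }\mathcal P=\mathcal P_{\ell,u},\ \ell<|A|<u,\\
x_k\ge b+s,\quad x_k-x_j\ge d+s & \text{if }\mathcal P=\mathcal P_{\ell,u},\ |A|=u.
\end{array}$$
Each inequality is imposed for every admissible choice of the indices that appear in it. These regions are disjoint. Define
$$\tau_A^s=\inf\{n\ge1:\lambda(n)\in R_A^s\},\qquad T^s=\min_{A\in\mathcal P}\tau_A^s,$$
and let $D^s$ be the minimizing set.

Since $c\vee d\le a+b$, the test $(T^s,D^s)$ is the gap or gap-intersection rule designed for the levels $e^{-s}\alpha$ and $e^{-s}\beta$. For $\mathcal P_{0,K}$ it is the intersection rule of De and Baron (2012). Theorems 3.1 and 3.2 of [SF], which require only that $S^k(n)\to\infty$ almost surely, state that
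$$(T^s,D^s)\in\Delta_{e^{-s}\alpha,\;e^{-s}\beta}. \tag{3.1}$$

We need two further properties. First, the condition $\lambda(n)\in R_A^s$ consists of inequalities $\lambda^{A,C}(n)\ge\theta_C$. Here $C$ ranges over a nonempty set $\mathcal N_A\subset\mathcal P$ of at most $K^2$ configurations, each of the form $A\cup\{j\}$, $A\setminus\{k\}$ or $(A\cup\{j\})\setminus\{k\}$. Under these three kinds of configuration, the decision $A$ makes a type II error, a type I error, and both errors, respectively. Inspection of the thresholds then gives, for every $(T,D)\in\Delta_{\alpha,\beta}$ and $C\in\mathcal N_A$,
$$1<e^{\theta_C}\le K^2e^s/\alpha,\qquad e^{\theta_C}\,\mathsf P_C(D=A)\le K^2e^s. \tag{3.2}$$

Second, mistakes happen early:
$$T^s\le N\quad\text{on }\{D^s\ne A\}. \tag{3.3}$$
Indeed, suppose that $n>N$ and $\lambda(n)\in R_B^s$. Then $A$ and $B$ both consist of the streams with the largest statistics, so one contains the other. If $B\subsetneq A$, then $|B|<u$ and $R_B^s$ forces $\lambda^j(n)<0$ for $j\in A\setminus B$, which contradicts $n>N$. The case $A\subsetneq B$ is symmetric. Hence $B=A$.

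### 3.2. The calibrated rule

Suppose that the observations in each stream are i.i.d. Put $s=\log3$ and $n_0=\lceil\log(4K)/h\rceil$. For $A,B\in\mathcal P$ let
$$\Pi(A,B)=\mathsf P_A(\hat A(n_0)=B),\qquad p_A=\mathsf P_A(A\setminus D^s\ne\emptyset).$$
Consider the linear system
$$\sum_{B\in\mathcal P}\Pi(A,B)\,w(B)=\frac{1-\beta}{1-p_A},\qquad A\in\mathcal P. \tag{3.4}$$

The *calibrated rule* $(T^*,D^*)$ has two steps.

1. Take $n_0$ observations. With probability $1-w(\hat A(n_0))$, stop and declare no signals.
2. Otherwise, discard these observations and apply $(T^s,D^s)$ to the subsequent ones.

**Theorem 3.1.** *The system (3.4) has a unique solution, and its entries lie in $[0,1]$. The calibrated rule belongs to $\Delta_{\alpha,\beta}$. Its familywise type II error probability is exactly $\beta$ under every nonempty $A\in\mathcal P$.*

*Proof.* By (2.3), the stochastic matrix $\Pi$ has diagonal entries at least $3/4$. In the maximum row-sum norm we therefore have $\|I-\Pi\|\le1/2$, so $\Pi$ is invertible and $\|\Pi^{-1}\|\le2$. By (3.1), $p_A\le\beta/3$, and hence $q_A:=p_A/(1-p_A)\le\beta/2$. Since $\Pi\mathbf 1=\mathbf 1$, the solution is
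$$w=(1-\beta)(\mathbf 1+\Pi^{-1}q),$$
and its entries lie in $[(1-\beta)^2,\,1-\beta^2]$.

A false positive can occur only in the second step, so its probability is at most $\alpha/3$. Under $\mathsf P_A$, the second step is reached with probability $(1-\beta)/(1-p_A)$, and it uses independent data. Thus for $A\neq\emptyset$ the probability of no false negative is $1-\beta$. For $A=\emptyset$ there are no false negatives. ∎

**Remark 3.1.** The weights are computed before sampling begins. If the hypotheses are identical across streams and ties are broken uniformly, then $w(B)$ depends only on $|B|$, and (3.4) has at most $K+1$ unknowns. Approximate weights suffice: any $w'$ with $w\le w'\le1\wedge(w+\delta)$ preserves both error bounds and adds at most $\delta\,\mathsf E_A[T^s]$ observations on average.

**Remark 3.2.** External randomization can be avoided. The event $\{f_1^1(X_n^1)>f_0^1(X_n^1)\}$ has probability in $(0,1)$ under both hypotheses, so the method of von Neumann (1951) extracts fair bits from the data. A coin of any bias needs two fair bits on average. Tossing it in this way between the two steps adds a number of observations whose mean does not depend on $\alpha$ or $\beta$.

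## 4. Optimality for dependent data

In this section we assume only (H). We write
$$g=\log(\kappa K^3)+s/2 .$$

### 4.1. A lower bound on the optimal performance

The first lemma says that a test cannot reach the correct decision much earlier than $\tau_A^s$.

**Lemma 4.1.** *Let $s\ge0$, $A\in\mathcal P$ and $(T,D)\in\Delta_{\alpha,\beta}$. For all integers $t\ge0$,*
$$\mathsf P_A(D=A,\ \tau_A^s>T+t)\le e^{g-ht},\qquad \mathsf P_A(\tau_A^s>t)\le\alpha^{-1/2}e^{g-ht}. \tag{4.1}$$
*Consequently, for every event $F$,*
$$\mathsf E_A[(\tau_A^s-T)^+;D=A]\le\frac{2+g}{h}, \tag{4.2}$$
$$\mathsf E_A[\tau_A^s;F]\le\frac{2+g+\mathsf P_A(F)\,|\log\alpha|/2}{h}. \tag{4.3}$$

*Proof.* If $\tau_A^s>T+t$, then $\lambda^{A,C}(T+t)<\theta_C$ for some $C\in\mathcal N_A$. Use in turn Markov's inequality, (2.1), the Cauchy–Schwarz inequality, and Wald's likelihood ratio identity $\mathsf E_A[e^{-\lambda^{A,C}(T)};D=A]=\mathsf P_C(D=A)$. This gives
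$$\begin{aligned}
\mathsf P_A\big(D=A,\ \lambda^{A,C}(T+t)<\theta_C\big)&\le \kappa e^{-ht}\,\mathsf E_A\big[e^{(\theta_C-\lambda^{A,C}(T))/2};D=A\big]\\
&\le\kappa e^{-ht}\big(e^{\theta_C}\,\mathsf P_C(D=A)\big)^{1/2}.
\end{aligned}$$
By (3.2), the right side is at most $\kappa Ke^{s/2}e^{-ht}$. Summing over $C$ proves the first bound in (4.1).

The second bound is trivial for $t=0$. For $t\ge1$ it follows from $\mathsf P_A(\lambda^{A,C}(t)<\theta_C)\le\kappa e^{\theta_C/2-ht}$ and (3.2). Finally, Lemma A.1 turns (4.1) into (4.2) and (4.3). ∎

### 4.2. Optimality of the proposed schemes

**Theorem 4.2.** *For all $0<\alpha\le\beta<1$ and $A\in\mathcal P$, the gap and gap-intersection rules satisfy*
$$\mathsf E_A[T^0]\le\mathsf E_A[\tau_A^0]\le L_A+6\omega+\rho/h.$$

*Proof.* Let $(T,D)\in\Delta_{\alpha,\beta}$. We have
$$\tau_A^0\le T+(\tau_A^0-T)^+\mathbf 1\{D=A\}+\tau_A^0\,\mathbf 1\{D\ne A\},$$
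and $\mathsf P_A(D\neq A)\le2\beta$. By (4.2) and (4.3),
$$\mathsf E_A[\tau_A^0]\le\mathsf E_A[T]+(4+2g+\rho)/h.$$
Now use $g\le3\log(\kappa K)$ and take the infimum over $(T,D)$. ∎

**Remark 4.1.** As $\alpha,\beta\to0$ we have $\tau_A^0\to\infty$ almost surely. Hence, whenever $\rho$ stays bounded, the rules of [SF] are both first- and second-order optimal under (H). This includes $\alpha=\beta^r$ for any $r\ge1$, and even $\alpha=e^{-1/\beta}$.

**Remark 4.2.** For $\mathcal P_m$, [SF] restrict attention to tests with $|D|=m$. Such tests belong to $\Delta_{\alpha,\alpha}$, and the gap rule does not depend on $\beta$. Theorem 4.2 therefore shows that, within this restricted class, the gap rule has excess at most $7\omega$ at all levels.

When $\rho$ is large, the linear term can be replaced by a logarithmic one.

**Theorem 4.3.** *For all $0<\alpha\le\beta<1$ there is a test $(T^\circ,D^\circ)\in\Delta_{\alpha,\beta}$ such that*
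$$\mathsf E_A[T^\circ]\le L_A+10\,\omega+2(\log^+\rho)/h\qquad\text{for every }A\in\mathcal P.$$

*Proof.* For $\rho\le4$, use Theorem 4.2. Let $\rho>4$ and put
$$\varepsilon=\frac1{|\log\alpha|}=\frac\beta\rho,\qquad s=\log\rho,\qquad n_1=\Big\lceil\frac{\log(\kappa K/\varepsilon)}{h}\Big\rceil,\qquad r=\frac{\beta-2\varepsilon}{\beta+\varepsilon}.$$
Then $\alpha\le\varepsilon<\beta/4$, and $r\in(0,1)$.

*Construction.* For each $B\in\mathcal P$ choose $(T_B,D_B)\in\Delta_{\alpha,\beta}$ with $\mathsf E_B[T_B]\le L_B+1$. Let $\hat A=\hat A(n_1)$, and let $J$ be an independent Bernoulli$(r)$ variable. Define a stopping time by
$$\sigma=T_{\hat A}\vee n_1\ \text{ if }J=1\text{ and }D_{\hat A}\ne\hat A,\qquad\sigma=\infty\ \text{ otherwise}.$$
Set $T^\circ=T^s\wedge\sigma$. Let $D^\circ=\emptyset$ if $\sigma<T^s$, and $D^\circ=D^s$ otherwise.

*Error control.* The type I error probability is at most that of $D^s$. Fix $A$ and let $G=\{\hat A=A,\ D_A\ne A,\ J=1\}$. Then
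$$\mathsf P_A(G)\le r(\alpha+\beta)\le\beta-2\varepsilon.$$
A false negative requires $G$, or $\hat A\neq A$, or a false negative of $D^s$. By (2.3) and (3.1), each of the last two events has probability at most $\varepsilon$. So the type II error probability is at most $\beta$.

*Sample size.* The event $F=\{D_A\ne A\}\setminus G$ has probability at most $\varepsilon+(1-r)(\beta+\varepsilon)=4\varepsilon$. We have $T^\circ\le T_A+n_1$ on $G$, and $T^\circ\le\tau_A^s$ everywhere. Apply (4.2) on $\{D_A=A\}$ and (4.3) on $F$ to get
$$\mathsf E_A[T^\circ]\le L_A+1+\beta n_1+\frac{2+g}{h}+\frac{4+g}{h}.$$
Since $\beta|\log\beta|\le1$, we have $\beta n_1\le(2+\log(\kappa K)+\log\rho)/h$. Also $2g\le6\log(\kappa K)+\log\rho$. The excess is thus at most $(9+7\log(\kappa K)+2\log\rho)/h$. ∎

## 5. Optimality in the i.i.d. setup

We now assume that the observations in each stream are i.i.d., so that $\kappa=1$. Fix $A\in\mathcal P$ and $s=\log3$, and write
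$$\tau=\tau_A^s,\qquad V_A=\mathsf E_A[\tau].$$
Under $\mathsf P_A$, the process $S=(S^1,\dots,S^K)$ is a random walk whose increments $\xi_n^k$ are independent over both $n$ and $k$. Let
$$R=\Big\{x:\sum_{k\in A\triangle C}x_k\ge\theta_C\text{ for all }C\in\mathcal N_A\Big\},\qquad v(x)=\mathsf E_A\big[\inf\{n\ge0:x+S(n)\in R\}\big].$$
The function $v$ is nonincreasing in each coordinate, and $v(0)=V_A$. For a finite stopping time $\sigma$, the strong Markov property gives
$$\mathsf E_A[(\tau-\sigma)^+\mid\mathcal F_\sigma]=v(S(\sigma))\,\mathbf 1\{\sigma<\tau\}. \tag{5.1}$$

### 5.1. A lower bound on the optimal performance

**Lemma 5.1.** *If $y\ge0$ and $x'_k\ge x_k-y$ for all $k$, then $v(x')\le v(x)+2\omega+y/h$.*

*Proof.* Let $\nu$ and $\nu'$ be the entrance times of $x+S$ and $x'+S$ into $R$. Each constraint involves at most two coordinates. Hence, if $\nu'>\nu+t$, then $\lambda^{A,C}(\nu+t)-\lambda^{A,C}(\nu)<2y$ for some $C\in\mathcal N_A$. By (2.1), this has probability at most $K^2e^{y}e^{-ht}$. Apply Lemma A.1 to $(\nu'-\nu)^+$. ∎

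**Theorem 5.2.** *Every $(T,D)\in\Delta_{\alpha,\beta}$ satisfies*
$$\mathsf E_A[T]\ge\mathsf P_A(D=A)\,V_A-6\omega.$$
*Consequently, $L_A\ge(1-\beta)V_A-9\omega$.*

*Proof.* Every coordinate of $S(T)$ is at least $-Y$, so Lemma 5.1 gives $v(S(T))\le V_A+2\omega+Y/h$. By (5.1) and (2.2),
$$\mathsf E_A[(\tau-T)^+;D\ne A]\le\mathsf P_A(D\ne A)\,V_A+3\omega.$$
By (4.2), $\mathsf E_A[(\tau-T)^+;D=A]\le3\omega$. Since $\tau\le T+(\tau-T)^+$, the first claim follows.

For the second, note that $\mathsf P_A(D=A)\ge1-\alpha-\beta$. Also, by (4.3),
$$\alpha V_A\le\big(2+g+\alpha|\log\alpha|/2\big)/h\le3\omega.\qquad∎$$

### 5.2. Optimality of the calibrated rule

The next lemma shows that a mistake of $(T^s,D^s)$ saves essentially the whole expected duration $V_A$. We must exclude the possibility that mistakes occur mostly on paths where $\tau$ would have been small anyway. A correlation inequality does this without any moment assumption.

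**Lemma 5.3.** *We have $\mathsf E_A[T^s]\le(1-p_A)V_A+\tfrac{16}{9}n_0+4\omega$.*

*Proof.* Let $F=\{D^s\ne A\}=\{T^s<\tau\}$, so that $\mathsf P_A(F)\ge p_A$. Off $F$ we have $T^s=\tau$. Thus (5.1) gives
$$\mathsf E_A[T^s]=V_A-\mathsf E_A[v(S(T^s));F]. \tag{5.2}$$
Let $M(n)$ be the vector with coordinates $M^k(n)=\max_{0\le i\le n}S^k(i)$, and put
$$U(n)=V_A-v(M(n))\in[0,V_A].$$
Then $U(n)$ is nondecreasing in $n$ and in every increment $\xi_i^k$. By (3.3), $v(S(T^s))\ge V_A-U(N)$ on $F$. Therefore
$$\mathsf E_A[T^s]\le(1-p_A)V_A+\mathsf E_A[U(N)]. \tag{5.3}$$

We first bound $\mathsf E_A[U(n)]$ for fixed $n$. Let $Y_n=\max_k(M^k(n)-S^k(n))$. Reversing the order of the first $n$ increments shows that $Y_n$ has the law of $\max_k\max_{0\le i\le n}(-S^k(i))$. Hence $\mathsf E_A[Y_n]\le1+\log K$ by (2.2). By (5.1) and Lemma 5.1,
$$V_A\le n+\mathsf E_A[v(S(n))]\le n+\mathsf E_A[v(M(n))]+3\omega,$$
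that is, $\mathsf E_A[U(n)]\le n+3\omega$.

The indicator of $\{N\ge jn_0\}$ is nonincreasing in every increment. By (2.2), this event has probability at most $4^{-j}$. Harris's inequality (Lemma A.2(i)) now yields
$$\mathsf E_A[U(N)]\le\sum_{j\ge0}\mathsf E_A\big[U((j+1)n_0);\,N\ge jn_0\big]\le\sum_{j\ge0}\big((j+1)n_0+3\omega\big)4^{-j}=\tfrac{16}9n_0+4\omega.$$
Substituting in (5.3) completes the proof. ∎

We can now prove the main result.

**Theorem 5.4.** *Let the observations in each stream be i.i.d., and let $\mathcal P$ be $\mathcal P_m$ or $\mathcal P_{\ell,u}$. For all $0<\alpha\le\beta<1$, the calibrated rule belongs to $\Delta_{\alpha,\beta}$, and for every $A\in\mathcal P$,*
$$(1-\beta)V_A-9\omega\le L_A\le\mathsf E_A[T^*]\le(1-\beta)V_A+11\omega.$$
*In particular,*
$$\mathsf E_A[T^*]\le\inf_{(T,D)\in\Delta_{\alpha,\beta}}\mathsf E_A[T]+\frac{20\,(1+\log K)}{h}.$$

*Proof.* In view of Theorems 3.1 and 5.2, only the upper bound on $\mathsf E_A[T^*]$ remains. By (3.4) and Lemma 5.3, and since $p_A\le\beta$,
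$$\mathsf E_A[T^*]=n_0+\frac{1-\beta}{1-p_A}\,\mathsf E_A[T^s]\le(1-\beta)V_A+\tfrac{25}{9}n_0+4\omega.$$
Finally, $n_0\le(1+\log4+\log K)/h\le\tfrac52\omega$. ∎

**Remark 5.1.** Since $T^0\le\tau$, Theorem 5.2 also gives
$$\mathsf E_A[T^0]\le\frac{L_A+9\omega}{1-\beta}.$$
This is a non-asymptotic form of the first-order optimality proved in [SF], and it needs no moment conditions.

### 5.3. Markov streams

**Corollary 5.5.** *Let each stream be a finite Markov chain with a known initial state. Suppose that its two transition matrices are distinct, irreducible and aperiodic, and have the same zero entries. Then there are tests in $\Delta_{\alpha,\beta}$ whose excess is $O(1)$ under every $A\in\mathcal P$, uniformly over $0<\alpha\le\beta<1$.*

*Proof.* Condition (H) holds by case 2 of Section 2.1. The vector $X_n$ of states is an irreducible chain under each $\mathsf P_A$. Use the calibrated rule with $n_0=\lceil\log(4\kappa K)/h\rceil$, and begin the second step at the first return to the initial state after time $n_0$. The wait has mean $O(1)$, and the second step again sees an independent copy of the data. So Theorem 3.1 remains valid.

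Define $v(x,z)$ as before, with the chain started at $z$. The proof of Lemma 5.1 uses only (2.1), and gives $v(x',z)\le v(x,z)+O(1+y)$. The increments of $S$ are bounded. Running the chain from $z$ until it hits $z'$ therefore gives $v(x,z)\le v(x,z')+O(1)$. Together, these bounds imply
$$V_A-O(1+n)\le v(S(n),X_n)\le V_A+O(1+Y).$$
With the right-hand inequality, the proof of Theorem 5.2 gives $L_A\ge(1-\beta)V_A-O(1)$. The left-hand inequality, (5.2), (3.3) and (2.2) give $\mathsf E_A[T^s]\le(1-p_A)V_A+O(1)$. We conclude as in Theorem 5.4. ∎

## 6. Sharpness of the bounds

### 6.1. The gap and gap-intersection rules

**Theorem 6.1.** *Let $K\ge2$, and let the observations in each stream be i.i.d. with finite Kullback–Leibler numbers. There are $\gamma,\beta_0>0$, independent of the levels, with the following properties.*

(i) *For every nonempty $A\in\mathcal P$, the excess of $(T^0,D^0)$ is at least $\gamma\rho-O(1)$.*

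(ii) *Let $\mathcal P=\mathcal P_{0,K}$ and $\beta<\beta_0$. For any thresholds $a,b>0$ that place the intersection rule in $\Delta_{\alpha,\beta}$, its excess under $A=[K]$ is at least $\gamma\rho-O(1)$.*

*Proof.* By Theorems 5.2 and 5.4, the excess of any $(T,D)\in\Delta_{\alpha,\beta}$ is at least
$$\big(\beta-\mathsf P_A(D\ne A)\big)V_A-17\omega.$$
Since $A\ne\emptyset$, some $C\in\mathcal N_A$ has $\theta_C\ge|\log\alpha|$. Wald's identity then gives $V_A\ge|\log\alpha|/\mathsf E_A[\lambda^{A,C}(1)]$. On the other hand, $V_A=O(1+|\log\alpha|)$ by (4.3). It therefore suffices to show, for a fixed $\delta<1$, that
$$\mathsf P_A(D=\emptyset)\le\delta\beta,\qquad\mathsf P_A(D\notin\{A,\emptyset\})=O\big(1/(1+|\log\alpha|)\big). \tag{6.1}$$

Let $W=\max_k\max_{n\le N}|\lambda^k(n)|$. Then $W\le Y+\sum_k\sum_{i\ge1}(\xi_i^k)^+\mathbf 1\{N\ge i\}$. By Harris's inequality and (2.2),
$$\mathsf E_A[W]\le\mathsf E_A[Y]+\mathsf E_A[N]\sum_k\mathsf E_A[(\xi_1^k)^+]=O(1).$$

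(i) The decision $\emptyset$ requires $\lambda^k\le-a$ for a fixed $k\in A$. This has probability at most $e^{-a}\le\beta/2$. A nonempty decision requires $|\lambda^k|\ge|\log\alpha|/2$ for some $k$. If that decision is wrong, then (3.3) gives $W\ge|\log\alpha|/2$. Markov's inequality now proves (6.1).

(ii) Each $\lambda^k(1)$ takes both signs with positive probability under both hypotheses. So there are $a_0,\beta_0>0$ such that the events $\{\min_k\lambda^k(1)\ge a_0\}$ and $\{\max_k\lambda^k(1)\le-a_0\}$ have probability at least $\beta_0$ under every configuration.

If $a\le a_0$, the rule declares no signals at time 1 with probability at least $\beta_0>\beta$, which is not allowed. Thus $a>a_0$, and a change of measure gives
$$\mathsf P_{[K]}(D=\emptyset)=\mathsf E_{\{1\}}\Big[\exp\sum_{k\ge2}\lambda^k(T);\,D=\emptyset\Big]\le e^{-a_0}\beta.$$
Under $\mathsf P_\emptyset$, the rule declares all streams to be signals with probability at least $\beta_0^{\lceil b/a_0\rceil}$. Hence $|\log\alpha|=O(1+b)$. A wrong nonempty decision forces $W\ge b$, so (6.1) follows again. ∎

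By Theorems 4.2 and 6.1, in this setting **the rules of [SF] are second-order optimal if and only if $\rho$ stays bounded**. For example, if $\beta=|\log\alpha|^{-1/4}$, then both levels vanish while the excess has order $|\log\alpha|^{3/4}$. Part (ii) shows that, in the case of no prior information, tuning the thresholds does not help. In that case every decision lies in $\mathcal P$, so the failure is not caused by allowing decisions outside $\mathcal P$.

### 6.2. Dependent data

Theorem 5.4 does not extend to all models that satisfy (H), even with a single stream.

**Theorem 6.2.** *There is a model with $K=1$ and $\mathcal P=\mathcal P_{0,1}$ that satisfies (H) and has the following property. If $\alpha\le\beta\le1/4$ and $\rho\ge1$, then every test in $\Delta_{\alpha,\beta}$ has excess at least $\frac1{10}\log\rho-O(1)$ under one of the two configurations.*

*Proof.* Let $Z$ be uniform on $\{1,2\}$ under both hypotheses, and let it be revealed with the first observation. Given $Z=z$, the observations are i.i.d. $\mathcal N(0,1)$ under noise and i.i.d. $\mathcal N(\sqrt{2z},1)$ under signal. Both conditional Kullback–Leibler numbers equal $z$, and (H) holds with $\kappa=1$ and $h=1/4$.

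We first bound the optimal values from above, using Lemma A.2(iii). The sequential probability ratio test with boundaries $\log\beta$ and $|\log\alpha|$ gives
$$L_\emptyset\le\tfrac34|\log\beta|+O(1).$$
Next let $\varepsilon=1/|\log\alpha|\le\beta$, and consider the following test. If $Z=1$, declare noise at time 1 with probability $2(\beta-\varepsilon)$. In all other cases, use the boundaries $\log\varepsilon$ and $|\log\alpha|$. This test is in $\Delta_{\alpha,\beta}$, so
$$L_{\{1\}}\le\big(\tfrac12-\beta+\varepsilon\big)|\log\alpha|+\tfrac14|\log\alpha|+O(1)=\big(\tfrac34-\beta\big)|\log\alpha|+O(1).$$

Now take any test in $\Delta_{\alpha,\beta}$. Given $Z=z$, its type I error probability is at most $2\alpha$. Its conditional type II error probabilities $\beta_z$ satisfy $\beta_1+\beta_2\le2\beta$, and they are positive by absolute continuity. Write $\beta_2=2\beta x$ with $x\in(0,1]$. Lemma A.2(ii), applied conditionally on $Z$, gives
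$$\mathsf E_{\{1\}}[T]\ge\sum_{z=1}^2\frac{(1-\beta_z)|\log\alpha|}{2z}-O(1)\ge\big(\tfrac34-\beta\big)|\log\alpha|+\tfrac12x\rho-O(1),$$
$$\mathsf E_\emptyset[T]\ge\sum_{z=1}^2\frac{(1-2\alpha)|\log\beta_z|}{2z}-O(1)\ge\tfrac34|\log\beta|+\tfrac18|\log x|-O(1).$$
Average the two excesses with weights $1/5$ and $4/5$. The result is at least $\frac1{10}(x\rho-\log x)-O(1)$, and $x\rho-\log x\ge1+\log\rho$ for every $x>0$. ∎

### 6.3. The number of streams

The dependence on $K$ and $h$ in Theorem 5.4 is also of the right order.

**Theorem 6.3.** *Let $\mathcal P=\mathcal P_{0,1}$. In every stream, test $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, where $I=\mu^2/2\in(0,1]$, so that $h=I/4$. Then*
$$\liminf_{\alpha=\beta\to0}\ \inf_{(T,D)\in\Delta_{\alpha,\alpha}}\ \max_{A\in\mathcal P}\big(\mathsf E_A[T]-L_A\big)\ge\frac{\log K-5}{4h}.$$

*Proof.* For any test in $\Delta_{\alpha,\alpha}$ there is a $k$ with $\mathsf P_\emptyset(D=\{k\})\le\alpha/K$. By Lemma A.2(ii),
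$$I\,\mathsf E_{\{k\}}[T]\ge(1-2\alpha)\log(K/\alpha)-\log2. \tag{6.2}$$

To bound $L_{\{k\}}$, take $s=\log2$. Modify $(T^s,D^s)$ by lowering the threshold $b+s$ to $\log(2/\alpha)$ in the region $R^s_{\{k\}}$ only. The new rule differs from the old one only by sometimes deciding $\{k\}$ earlier. By a change of measure, it decides $\{k\}$ with probability at most $\alpha/2$ under every other configuration in $\mathcal P$. Hence it belongs to $\Delta_{\alpha,\alpha}$.

Let $\nu$ be the first time that $\lambda^k\ge\log(2/\alpha)$. By Lemma A.2(iii),
$$I\,\mathsf E_{\{k\}}[\nu]\le\log(2/\alpha)+3.$$
The remaining constraints are $\lambda^k-\lambda^j\ge\log(2K/\alpha)$, and they involve random walks with drift $2I$. Put $n^*=\lfloor3|\log\alpha|/(4I)\rfloor$. By Gaussian maximal inequalities, outside an event of probability $O(\alpha^{\delta})$ for some $\delta>0$, we have $\nu>n^*$ and the remaining constraints hold at all times after $n^*$. The modified rule then stops by time $\nu$.

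On the exceptional event it stops by time $\tau^s_{\{k\}}$, whose second moment is $O(|\log\alpha|^2)$ by (4.1). By the Cauchy–Schwarz inequality, this event contributes $o(1)$ to the expected sample size. Thus
$$I\,L_{\{k\}}\le\log(2/\alpha)+3+o(1).$$
Comparison with (6.2) completes the proof, since $2\log2+3<5$. ∎

## 7. Conclusions

For i.i.d. streams, the optimal expected sample size under familywise control of both error types is $(1-\alpha\vee\beta)V_A$, up to an additive term of order $(1+\log K)/h$. The calibrated rule attains this value under all configurations at once, at every pair of levels. The gap and gap-intersection rules have bounded excess exactly when $\rho$ is bounded, and in that range they retain it for dependent and non-stationary data satisfying (H).

Some questions remain open. The rule in Theorem 4.3 is built from nearly optimal tests for the individual configurations, and an explicit version would be useful. For heterogeneous streams, the calibration (3.4) has one unknown per configuration, and a cheaper method would matter for large $K$. Finally, Corollary 5.5 and Theorem 6.2 leave open exactly which dependent models admit a bounded excess at all levels.

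## Appendix A. Two lemmas

**Lemma A.1.** *Let $Z$ be a nonnegative integer-valued random variable with $\mathsf P(Z>t)\le Me^{-ht}$ for all integers $t\ge0$, where $M\ge1$ and $0<h\le1$. Then, for every event $F$,*
$$\mathsf E[Z;F]\le\frac{2+\mathsf P(F)\log M}{h}.$$

*Proof.* Let $p=\mathsf P(F)>0$. Comparing the sum with an integral,
$$\mathsf E[Z;F]\le\sum_{t\ge0}\big(p\wedge Me^{-ht}\big)\le p+\frac{p\,(1+\log(M/p))}{h}\le\frac{p\,(2+|\log p|)+p\log M}{h}.$$
Since $p(2+|\log p|)\le2$ on $(0,1]$, the claim follows. ∎

The second lemma collects known results.

**Lemma A.2.**

(i) (Harris, 1960.) *Let $f$ and $g$ be nonnegative functions of independent real random variables. If $f$ is nondecreasing and $g$ is nonincreasing in each variable, then $\mathsf E[fg]\le\mathsf E[f]\,\mathsf E[g]$.*

(ii) (Wald, 1945; see also Lemma A.1 of [SF].) *Let the observations be i.i.d. under $\mathsf P$ and under $\mathsf Q$, with finite Kullback–Leibler number $I$ of $\mathsf P$ relative to $\mathsf Q$. For a possibly randomized stopping time $T$, finite under both laws, and $G\in\mathcal F_T$,*
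$$I\,\mathsf E_{\mathsf P}[T]\ge\mathsf P(G)\,|\log\mathsf Q(G)|-\log2.$$

(iii) (Lorden, 1970, combined with Wald's identity.) *Let a random walk have increments distributed as $\xi$, with $\mathsf E[\xi]>0$. Its first passage time $\nu$ over a level $\theta>0$ satisfies*
$$\mathsf E[\xi]\,\mathsf E[\nu]\le\theta+\mathsf E[\xi^2]/\mathsf E[\xi].$$
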